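\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\bm{\alpha}}
\newcommand{\vb}{\bm{\beta}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vl}{\bm{l}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vL}{\bm{L}}
\newcommand{\vX}{\bm{X}}
\newcommand{\vY}{\bm{Y}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\Reg}{\mathrm{Regret}}

\begin{document}
\title{Online load balancing without approachability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In online load balancing, a learner repeatedly divides a task among $K$
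servers before seeing their loads. After $T$ rounds it pays a norm of the
vector of cumulative computation times. Liu, Hatano and Takimoto proved
that the regret can be kept below twice that of online linear optimization
over the dual unit ball. For the makespan, they deduced a polynomial time
algorithm with regret $2\sqrt{2T\ln 4K}$. We give short elementary proofs
of both results. For general norms, one inequality with an explicit
solution replaces Blackwell approachability, the minimax theorem and two
optimization oracles. For the makespan, a one-line update and a half-page
argument give the stronger bound $\sqrt{6T/K}$ in $O(K)$ time per round.

\keywords{online learning \and online load balancing \and makespan \and
online linear optimization}
\end{abstract}

\section{Introduction}

Online load balancing is the following game on $K$ servers. In round
$t=1,\dots,T$, (i) the learner splits one unit of data according to a
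probability vector $\va_t$, and (ii) the environment reveals loads
$\vl_t\in[0,1]^K$, so that server $i$ works for time $\alpha_{t,i}l_{t,i}$.
The final cost is a norm of the vector of total working times. For the
$L_\infty$-norm this is the makespan. The regret is the amount by which the
cost exceeds that of the best fixed split.

Even-Dar et al.~\cite{evendar} introduced the problem and solved it by
Blackwell approachability~\cite{blackwell}. For the makespan they also gave
a direct algorithm, DIFF, leading to regret $O(\sqrt{T}\ln K)$. Rakhlin et
al.~\cite{rakhlin} showed non-constructively that $O(\sqrt{T\ln K})$ is
possible. Bernstein and Shimkin~\cite{bernstein} gave a Euclidean
approachability algorithm that applies to the problem and solves a zero-sum
game in each round.

Liu, Hatano and Takimoto~\cite{liu} reduced the problem, for a general
monotone norm, to two copies of online linear optimization (OLO). Their
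proof builds a game with vector payoffs, verifies Blackwell's condition by
the minimax theorem, and applies Shimkin's reduction to online convex
optimization~\cite{shimkin} (see also~\cite{abernethy}). For the makespan
they obtain regret $2\sqrt{2T\ln 4K}$ by solving a linear program and a
second order cone program per round. Kwon~\cite{kwon} recovered the order
$\sqrt{T\ln K}$, and treated other norms, by regularized learning on the
polar of a target cone. His proof also rests on Blackwell's condition.

We prove the main theorem of~\cite{liu} and its makespan corollary without
these tools.
\begin{itemize}
\item For general norms, Theorem~\ref{thm:main} gives the bound of
\cite[Theorem~5]{liu} with the same assumptions and the same constant. The
proof is one explicit inequality, summed over the rounds, and it quotes no
other result. The reduction needs $O(K)$ operations per round for every
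norm, so no optimization oracle remains to be implemented.
\item For the makespan, Theorem~\ref{thm:makespan} gives an independent
proof that does not even use an OLO subroutine. It improves the bound of
\cite[Corollary~2]{liu} to $\sqrt{6T/K}$. We know of no earlier bound of
order $\sqrt{T}$ that does not grow with $K$.
\end{itemize}

Several ideas come from earlier work. The use of two OLO copies is
from~\cite{liu}. Comparing the true loads with fictitious ones is the idea
of Bernstein and Shimkin~\cite{bernstein}; our addition is a formula for
the allocation and the fictitious load that makes the surrounding theory
unnecessary. For $K=2$, our makespan update is DIFF up to the step size.
Even-Dar et al.\ handle more servers by recursion on a binary tree, whereas
we update all servers at once and analyze the rule as online gradient
descent~\cite{clw,zinkevich}.

Section~\ref{sec:prelim} defines the two problems. Section~\ref{sec:main}
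proves the general theorem, and Section~\ref{sec:makespan} treats the
makespan. The Appendix, which neither proof needs, derives the bound for
the particular algorithm of~\cite{liu} as well.

\section{Preliminaries}\label{sec:prelim}

We write $\Delta(K)$ for the probability simplex in $\R^K$, $\ve_j$ for the
$j$-th unit vector, $\one$ for the all-ones vector, and $\odot$ for the
coordinatewise product. For a norm $\norm{\cdot}$ on $\R^K$, the dual unit
ball is
$B_*=\{\vw \mid \ip{\vw}{\vx}\le\norm{\vx}\text{ for all }\vx\}$, and
$\norm{\vx}=\max_{\vw\in B_*}\ip{\vw}{\vx}$. The norm is \emph{monotone} if
$|x_i|\le|y_i|$ for all $i$ implies $\norm{\vx}\le\norm{\vy}$. Running
times count arithmetic operations and comparisons.

\subsection{Online load balancing}

The optimal cost of a load vector $\vl\in\R_+^K$ is
\[
  C^*(\vl)=\min_{\va\in\Delta(K)}\norm{\va\odot\vl}.
\]
As in \cite[Assumption~1]{liu}, we assume that \emph{the norm is monotone
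and $C^*$ is concave}. The $L_p$-norms with $1<p\le\infty$ are examples.

In round $t$ the learner picks $\va_t\in\Delta(K)$ and then sees
$\vl_t\in[0,1]^K$, which may be chosen adversarially. We put
\[
  \vx_t=\va_t\odot\vl_t,\qquad
  \vX=\sum_{t=1}^T\vx_t,\qquad
  \vL=\sum_{t=1}^T\vl_t,
\]
so that $\Reg(T)=\norm{\vX}-C^*(\vL)$.

\subsection{Online linear optimization}

An algorithm for the OLO problem $(B_*,[-1,1]^K)$ picks $\vw_t\in B_*$ in
round $t$ and then sees a cost vector $\vg_t\in[-1,1]^K$. The best fixed
point of $B_*$ has total cost $-\norm{\sum_t\vg_t}$. So the algorithm has
regret at most $R(T)$ exactly when, for all cost sequences,
\begin{equation}\label{eq:olo}
  \sum_{t=1}^T\ip{\vw_t}{\vg_t}
  +\Bigl\lVert\sum_{t=1}^T\vg_t\Bigr\rVert\le R(T).
\end{equation}

Two standard examples are used, in Corollary~\ref{cor:olo} only. If
$\psi:B_*\to[0,D^2]$ is $\sigma$-strongly convex with respect to the
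$L_1$-norm, then follow-the-regularized-leader with regularizer $\psi$ has
$R(T)=O(D\sqrt{T/\sigma})$~\cite{shalev}. If $B_*$ is the $L_1$-ball, then
EG$^\pm$, which is exponential weighting of the $2K$ points $\pm\ve_j$, has
$R(T)\le\sqrt{2T\ln 2K}$ and takes $O(K)$ time per
round~\cite{cbl,kivinen}.

\section{Main result}\label{sec:main}

We run two OLO algorithms. The first supplies weights $\vw_t$ that turn the
learner's cost into a sum over rounds. Each term of this sum is charged to
the optimal cost of a fictitious load $\vy_t$. The second supplies prices
$\vu_t$ that account for the difference between fictitious and true loads.

\subsection{An inequality for one round}

The rule is to keep $w_i\alpha_i\le u_i$ on every server if possible, and
otherwise to send the excess data to the server of least weight.

\begin{lemma}\label{lem:round}
Given $\vw\in B_*$ and $\vu\in\R^K$, one can compute in $O(K)$ time vectors
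$\va\in\Delta(K)$ and $\vy\in[0,1]^K$ such that
\begin{equation}\label{eq:round}
  \ip{\vw}{\va\odot\vl}\le C^*(\vy)+\ip{\vu}{\vl-\vy}
  \qquad\text{for all }\vl\in[0,1]^K.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\vu\ge\zero$, and let $w_j$ be the least coordinate of
$\vw$. If $w_j\le0$, take $\va=\ve_j$ and $\vy=\zero$; then
\eqref{eq:round} reads $w_jl_j\le\ip{\vu}{\vl}$, which is true. Otherwise
let $p_i=u_i/w_i$ and $Z=\sum_i p_i$.

If $Z\ge1$, take $\va=\vp/Z$ and $\vy=\zero$; then \eqref{eq:round} reads
$\ip{\vu}{\vl}/Z\le\ip{\vu}{\vl}$.

If $Z<1$, take $\va=\vp+(1-Z)\ve_j$ and $y_i=w_j/w_i\in(0,1]$. Every
$\vb\in\Delta(K)$ satisfies $\norm{\vb\odot\vy}\ge\ip{\vw}{\vb\odot\vy}=w_j$,
so $C^*(\vy)\ge w_j$. Since $\ip{\vu}{\vy}=Zw_j$ and $l_j\le 1$,
\[
  \ip{\vw}{\va\odot\vl}
  =\ip{\vu}{\vl}+(1-Z)w_jl_j
  \le w_j+\ip{\vu}{\vl-\vy},
\]
and \eqref{eq:round} follows.

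For general $\vu$, apply the construction to its positive part, and then
raise $y_i$ to $1$ wherever $u_i<0$. By monotonicity $C^*(\vy)$ does not
decrease, and the new terms $u_i(l_i-1)$ on the right of \eqref{eq:round}
are nonnegative. \qed
\end{proof}

\subsection{Summing over the rounds}

\begin{algorithm}[ht]
\caption{Load balancing from two OLO algorithms}\label{alg:general}
\begin{algorithmic}
\REQUIRE Copies $\mathcal{C}_1,\mathcal{C}_2$ of an OLO algorithm for
$(B_*,[-1,1]^K)$ with regret at most $R(T)$.
\FOR{$t=1,\dots,T$}
\STATE 1. Get $\vw_t$ from $\mathcal{C}_1$ and $\vu_t$ from $\mathcal{C}_2$.
\STATE 2. Compute $(\va_t,\vy_t)$ from $(\vw_t,\vu_t)$ by
Lemma~\ref{lem:round}.
\STATE 3. Play $\va_t$ and receive $\vl_t$.
\STATE 4. Give the cost $-\va_t\odot\vl_t$ to $\mathcal{C}_1$ and the cost
$\vl_t-\vy_t$ to $\mathcal{C}_2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
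For every monotone norm with concave $C^*$, Algorithm~\ref{alg:general}
satisfies
\[
  \Reg(T)\le 2R(T).
\]
Apart from running $\mathcal{C}_1$ and $\mathcal{C}_2$, it takes $O(K)$
time per round.
\end{theorem}

\begin{proof}
Let $\vY=\sum_t\vy_t$, and let $\vq\in\Delta(K)$ be optimal for $\vL$.
Concavity and homogeneity give $\sum_tC^*(\vy_t)\le TC^*(\vY/T)=C^*(\vY)$.
By the triangle inequality and monotonicity, therefore,
\begin{equation}\label{eq:offline}
  \sum_tC^*(\vy_t)\le\norm{\vq\odot\vY}\le C^*(\vL)+\norm{\vL-\vY}.
\end{equation}
Both cost vectors in Step~4 lie in $[-1,1]^K$, so
\begin{align*}
  \norm{\vX}
  &\le R(T)+\sum_t\ip{\vw_t}{\vx_t}
    &&\text{by \eqref{eq:olo} for }\mathcal{C}_1\\
  &\le R(T)+\sum_tC^*(\vy_t)+\sum_t\ip{\vu_t}{\vl_t-\vy_t}
    &&\text{by \eqref{eq:round}}\\
  &\le 2R(T)+\sum_tC^*(\vy_t)-\norm{\vL-\vY}
    &&\text{by \eqref{eq:olo} for }\mathcal{C}_2\\
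  &\le 2R(T)+C^*(\vL)
    &&\text{by \eqref{eq:offline}}.
\end{align*}
The running time is that of Lemma~\ref{lem:round}. \qed
\end{proof}

The estimate \eqref{eq:offline} is the part of
\cite[Proposition~3]{liu} that we retain. Inserting the two OLO algorithms
of Section~\ref{sec:prelim} gives both corollaries of~\cite{liu}, including
the running time.

\begin{corollary}\label{cor:olo}
If some $\psi:B_*\to[0,D^2]$ is $\sigma$-strongly convex with respect to
the $L_1$-norm, then $\Reg(T)=O(D\sqrt{T/\sigma})$ is achievable. For the
makespan, $\Reg(T)\le2\sqrt{2T\ln 2K}$ is achievable in $O(K)$ time per
round.
\end{corollary}

\section{A direct algorithm for the $L_\infty$-norm}\label{sec:makespan}

For the makespan there is a simpler algorithm with a better bound. This
section does not use Section~\ref{sec:main} or the concavity of $C^*$.

\subsection{Computing $\va_t$}

Fix $\eta\in[0,1]$. Start from $\va_1=\one/K$ and set
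\begin{equation}\label{eq:update}
  \va_{t+1}=\va_t-\eta\,(\vx_t-m_t\one),
  \qquad\text{where } m_t=\frac1K\sum_{i=1}^K x_{t,i}.
\end{equation}
In words, server $i$ gives up the fraction $\eta l_{t,i}\le1$ of its share,
and the released data is divided evenly. Hence $\va_{t+1}\in\Delta(K)$, and
a round takes $O(K)$ time.

\subsection{Bounding the regret}

The update does two things. It keeps the total working times within
$1/\eta$ of each other, so that it suffices to bound one weighted average
of them. It is also gradient descent on $\frac12\sum_i l_{t,i}\alpha_i^2$,
whose gradient at $\va_t$ is $\vx_t$, and this bounds the average weighted
by the optimal allocation.

\begin{theorem}\label{thm:makespan}
For the $L_\infty$-norm and $0<\eta\le1$, the update \eqref{eq:update}
satisfies
\[
  \Reg(T)\le\eta\,C^*(\vL)+\frac{3}{2\eta}.
\]
\end{theorem}

\begin{proof}
Let $\vq\in\Delta(K)$ be optimal for $\vL$. Then $q_iL_i\le C^*(\vL)$ for
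every $i$, so $\sum_iq_i^2L_i\le C^*(\vL)$.

Summing \eqref{eq:update} over $t$ gives
$\eta(X_i-X_j)=\alpha_{T+1,j}-\alpha_{T+1,i}\le1$ for all $i,j$. Thus
\begin{equation}\label{eq:balanced}
  \norm{\vX}_\infty\le\ip{\vq}{\vX}+\frac1\eta.
\end{equation}

Let $d_t=\norm{\va_t-\vq}_2^2$. The vector $\va_t-\vq$ is orthogonal to
$\one$, and
$\norm{\vx_t-m_t\one}_2^2\le\norm{\vx_t}_2^2\le\sum_il_{t,i}\alpha_{t,i}^2$.
Expanding $d_{t+1}$ therefore gives
\begin{align*}
  \frac{d_t-d_{t+1}}{2\eta}
  &\ge\sum_il_{t,i}\Bigl[(\alpha_{t,i}-q_i)\alpha_{t,i}
        -\frac\eta2\alpha_{t,i}^2\Bigr]\\
  &\ge\sum_il_{t,i}\Bigl[q_i\alpha_{t,i}-(1+\eta)q_i^2\Bigr],
\end{align*}
because the first bracket minus the second equals
$(1-\eta)(\alpha_{t,i}-q_i)^2+\frac\eta2(\alpha_{t,i}-2q_i)^2$.
Sum over $t$ and use $d_1=\norm{\vq}_2^2-1/K\le1$ to get
\[
  \ip{\vq}{\vX}\le(1+\eta)\sum_iq_i^2L_i+\frac1{2\eta}
  \le(1+\eta)\,C^*(\vL)+\frac1{2\eta}.
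\]
Together with \eqref{eq:balanced}, this is the claim. \qed
\end{proof}

\begin{corollary}\label{cor:makespan}
For all $K,T\ge1$, there is an algorithm for the makespan that takes $O(K)$
time per round and satisfies
\[
  \Reg(T)\le\sqrt{6T/K}<2\sqrt{2T\ln 4K}.
\]
\end{corollary}

\begin{proof}
The uniform allocation has makespan at most $T/K$, so $C^*(\vL)\le T/K$. If
$T\ge3K/2$, apply Theorem~\ref{thm:makespan} with $\eta=\sqrt{3K/(2T)}$.
Otherwise take $\eta=0$. The allocation then stays uniform, and the regret
is at most $T/K\le\sqrt{6T/K}$. Finally, $6<8\ln4$. \qed
\end{proof}

\section{Conclusion}

The reduction from online load balancing to OLO follows from the single
inequality \eqref{eq:round}. The vectors that satisfy it are computed
without reference to the norm. Efficient algorithms for norms other than
$L_\infty$, which were asked for in~\cite{liu}, therefore exist whenever
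the dual ball has an efficient OLO algorithm. For the makespan, gradient
descent alone achieves regret $\sqrt{6T/K}$.

We prove no lower bound, and we do not know whether $\sqrt{T/K}$ is the
optimal order. It would also be interesting to find an update as simple as
\eqref{eq:update} for the $L_p$-norms with finite $p$.

\section{Appendix}

\subsection{The bound for the algorithm of Liu, Hatano and Takimoto}

Theorem~5 of~\cite{liu} is stated for a particular algorithm, which calls
two oracles where we use Lemma~\ref{lem:round}. Inequalities \eqref{eq:olo}
and \eqref{eq:offline} also give the bound for that algorithm. Since its
allocation is defined by a min--max problem, we use here, and only here,
von Neumann's theorem: $\min\max=\max\min$ for a bi-affine function on a
product of two polytopes.

Let $\vw_t,\vv_t\in B_*$ be the two OLO predictions, and put
\begin{align*}
  F_t(\va,\vl)&=\ip{\vw_t}{\va\odot\vl}+\ip{\vv_t}{\vl},\\
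  S&=\{(\vz,\vy)\in[0,1]^K\times[0,1]^K\mid\norm{\vz}\le C^*(\vy)\}.
\end{align*}
The first oracle returns $\va_t\in\Delta(K)$ minimizing
$\max_{\vl\in[0,1]^K}F_t(\va,\vl)$. The second returns a subgradient of the
support function of the compact convex set $S$ at $(\vw_t,\vv_t)$, that is,
a point $(\vz_t,\vy_t)\in S$ maximizing $\ip{\vw_t}{\vz}+\ip{\vv_t}{\vy}$.
The OLO copies receive the costs $\vz_t-\vx_t$ and $\vy_t-\vl_t$. A round
thus takes one call to each subroutine and $O(K)$ further operations.

For every $\vl\in[0,1]^K$, an allocation $\va$ that is optimal for $\vl$
has $(\va\odot\vl,\vl)\in S$. Hence
\[
  F_t(\va_t,\vl_t)\le\min_{\va}\max_{\vl}F_t
  =\max_{\vl}\min_{\va}F_t\le\ip{\vw_t}{\vz_t}+\ip{\vv_t}{\vy_t}.
\]
So the losses of the two OLO copies have a nonnegative sum in every round.
Adding their guarantees \eqref{eq:olo} gives
$\norm{\sum_t\vz_t-\vX}+\norm{\vL-\vY}\le2R(T)$, where $\vY=\sum_t\vy_t$.
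By $\norm{\vz_t}\le C^*(\vy_t)$ and \eqref{eq:offline}, whose proof applies
to any nonnegative $\vy_t$,
\[
  \norm{\vX}\le\sum_tC^*(\vy_t)+\Bigl\lVert\sum_t\vz_t-\vX\Bigr\rVert
  \le C^*(\vL)+2R(T).
\]

\end{document}
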